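# What Can Be Learned in Equilibrium in Closed-Loop Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an ergodic linear-quadratic game in which each of $N$ players has its own unknown drift matrix, states are public, and controls are private. Cohen, He and Wang proposed this model after showing, for a common drift and private states, that Thompson sampling has sublinear regret and is itself a Nash equilibrium. We prove that a bounded map from drift matrices to stationary outcomes is learned by some Nash equilibrium if and only if it is strategy-proof. More precisely, we compute the smallest gain from deviating among all algorithms that learn the map. One prior-free algorithm attains this value for every player, with regret $O(\sqrt T)$ when the map is Lipschitz. For almost all costs, no equilibrium learns a full-information feedback equilibrium. On an open set of games, no equilibrium has sublinear regret.

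## 1. Introduction

We consider $N\ge2$ players who control $d$-dimensional linear diffusions and interact through ergodic quadratic costs. The drift matrix $A^i$ of player $i$ is unknown to everyone, including player $i$. Each player sees all the states but only its own control. We ask which long-run behavior the players can learn by algorithms from which none of them wishes to deviate.

The question comes from Cohen, He and Wang [2026], who add learning to the game of Bardi and Priuli [2014]. In their model the drift matrix is common and each player sees only its own state. They show that Thompson sampling has regret $O(\sqrt{T\log T})$, reaches the full-information stationary laws, and forms a Nash equilibrium. They single out heterogeneous parameters with closed-loop observation as the next problem. That problem has a new obstacle. The opponents of player $i$ can measure its net drift $A^iX^i-\alpha^i$, but cannot separate the parameter from the control. Whatever they learn about $A^i$, they learn from behavior that player $i$ chooses.

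Recent work on linear-quadratic games treats neighboring questions. Chu, Gao and Zhang [2026] prove that uncoupled learners converge to a feedback equilibrium under a stability condition, taking the learning algorithms as given. Ralston, Yang and Hu [2026] study a player who departs from a baseline policy to extract a hidden parameter. Asghari, Ouyang and Nayyar [2020] bound the regret of cooperative agents. Bonatti, Cisternas and Toikka [2017] obtain equilibrium convergence to complete-information play in a Cournot model with private costs, under a non-ergodic criterion.

For finite repeated games, Brafman and Tennenholtz [2004] require learning algorithms to be in equilibrium, and show that this can be impossible under imperfect monitoring. The closest precedent for our negative results is Schipper [2022]. He shows that an uncoupled rule converging to Nash equilibrium in all finite games can be exploited by a player who knows its payoffs and imitates other ones. Incentive compatibility also describes undiscounted repeated games with known own payoffs [Shalev, 1994]. Hörner and Lovo [2009] and Fudenberg and Yamamoto [2010] impose ex post optimality as a refinement.

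Our main result is an exact characterization. Call a map from $(A^1,\dots,A^N)$ to stationary outcomes a *rule*. Let $\Gamma^i$ be the expected amount that player $i$ would save if it knew all the matrices and could misreport its own. We show that every profile that learns the rule leaves player $i$ a gain of at least $\Gamma^i$ per unit time. We also construct an algorithm that leaves exactly $\Gamma^i$. Thus ex post incentive compatibility is forced by ordinary Bayesian Nash equilibrium, even though no player starts with private information.

Two observations give the lower bound. A player who does not know its own matrix can still imitate any other matrix exactly, by cancelling the posterior mean of its drift. Moreover, every finite history is compatible with every matrix, so the player can try several imitations in turn and keep the best.

We then show that the conclusions of Cohen, He and Wang do not extend to the closed-loop heterogeneous game. For every $N\ge2$, every $d$ and almost all costs, every player can exploit any profile that learns a feedback equilibrium, however small the parameter sets are. When $d\ge2$, even the equilibrium state distribution cannot be learned in equilibrium. When $d=1$ it can, under a monotonicity condition and at an explicit cost per unit time.

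We borrow several standard ideas. Imitation rests on the innovation theorem of filtering [Liptser and Shiryaev, 2001]. The algorithm combines review strategies [Radner, 1985] with feedback coding [Schalkwijk and Kailath, 1966]; see Chen and Gündüz [2026] for communication through a controlled state. The envelope and integrability arguments come from mechanism design [Myerson, 1981; Rochet, 1987; Jehiel and Moldovanu, 2001]. Parametrizing the graph of equilibria is in the spirit of Kohlberg and Mertens [1986].

Section 2 describes the game with known matrices. Section 3 introduces learning, gives the algorithm and states the main results. Section 4 contains examples and Section 5 concludes. The main proofs are in the appendix.

## 2. The closed-loop game with full information

### 2.1 Dynamics and stationary outcomes

Let $n=Nd$. The state $X=(X^1,\dots,X^N)\in\mathbb R^n$ starts at a given $X_0$ and follows
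$$
dX^i_t=b^i_t\,dt+\sigma^i dW^i_t,\qquad b^i_t:=A^iX^i_t-\alpha^i_t, \tag{2.1}
$$
with independent Brownian motions $W^i$. The running cost of player $i$ is
$$
F^i(x,\alpha^i)=f^i(x)+\tfrac12|\alpha^i|^2,\qquad f^i(x)=(x-\bar x_i)^\top\mathcal Q^i(x-\bar x_i). \tag{2.2}
$$
A positive definite control weight $R^i$ reduces to this case on multiplying $X^i$ and $\alpha^i$ by $(R^i)^{1/2}$.

**Assumption 2.1.** Each $\sigma^i$ is invertible and each $\mathcal Q^i\in\mathbb R^{n\times n}$ is symmetric positive definite.

Write $\mathbf A=(A^1,\dots,A^N)$, $\sigma=\operatorname{diag}(\sigma^i)$, $\varsigma=\frac12\sigma\sigma^\top=\operatorname{diag}(\varsigma^i)$ and $\tilde x=(1,x)\in\mathbb R^{1+n}$. Matrices carry the Frobenius inner product and norm.

**Definition 2.1.** An *outcome* is a triple $M=(S,D,q)$ of the form
$$
S=E[\tilde x\tilde x^\top],\qquad D=E[b\tilde x^\top],\qquad q^i=E|b^i|^2,
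$$
where $x,b$ are square-integrable random vectors in $\mathbb R^n$ satisfying the stationarity conditions
$$
E[b]=0,\qquad E[bx^\top+xb^\top]=-2\varsigma. \tag{2.3}
$$
The set of outcomes is $\mathcal M$. The cost of $M$ to player $i$, when its matrix is $a$, is
$$
c^i(a,M)=E\big[f^i(x)+\tfrac12|ax^i-b^i|^2\big].
$$

This cost is linear in $M$ and quadratic in $a$. Write $S_{ii}=E[x^ix^{i\top}]$.

Call $K=(K_0,K_1)\in\mathbb R^{n\times(1+n)}$ *stable* if its $n\times n$ block $K_1$ is Hurwitz. Let $K^i$ be the rows belonging to player $i$. Denote by $\mathcal L_K$ and $\mu_K$ the generator and Gaussian invariant law of $dX=K\tilde X\,dt+\sigma dW$.

**Lemma 2.1.** *The set $\mathcal M$ is closed and convex. The formulas $K=DS^{-1}$ and $\beta^i=\frac12E|b^i-K^i\tilde x|^2$ define a bijection $M\mapsto(K,\beta)$ onto $\{K\text{ stable}\}\times[0,\infty)^N$, Lipschitz on bounded sets. Moreover $S=\int\tilde x\tilde x^\top d\mu_K$ and*
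$$
c^i(a,M)=\int\big[f^i(x)+\tfrac12|ax^i-K^i\tilde x|^2\big]\,d\mu_K+\beta^i. \tag{2.4}
$$

We identify $M$ with $(K,\beta)$. An outcome is thus an affine closed-loop drift, together with an amount $\beta^i$ of control effort that each player wastes.

### 2.2 Feedback equilibria

Let $\mathcal V$ be the space of polynomials on $\mathbb R^n$ of degree at most two, modulo constants. A *feedback equilibrium* is a solution $\mathbf v\in\mathcal V^N$, with constants $\lambda^i$, of
$$
\operatorname{tr}(\varsigma\nabla^2v^i)+\sum_j(A^jx^j-\nabla_jv^j)\cdot\nabla_jv^i+\tfrac12|\nabla_iv^i|^2+f^i=\lambda^i,\qquad i=1,\dots,N, \tag{2.5}
$$
whose drift $K^{*j}\tilde x=A^jx^j-\nabla_jv^j$ is stable. This is the usual coupled Riccati system. The controls are $\nabla_iv^i$ and the outcome is $(K^*,0)$.

If a stable $K$ differs from $K^*$ only in the rows of player $i$, integrating (2.5) against $\mu_K$ gives
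$$
c^i(A^i,(K,0))=\lambda^i+\tfrac12\int|(K^i-K^{*i})\tilde x|^2\,d\mu_K. \tag{2.6}
$$

System (2.5) expresses the costs as a polynomial map $\mathbf f=\Psi(\mathbf A,\mathbf v)\in\mathcal V^N$. Its derivative in $\mathbf v$ is
$$
\big(\partial_{\mathbf v}\Psi\,[\dot{\mathbf v}]\big)^i=-K^*\tilde x\cdot\nabla\dot v^i+\sum_{j\ne i}\nabla_j\dot v^j\cdot\nabla_jv^i. \tag{2.7}
$$
An equilibrium is *regular* if (2.7) is invertible. For stable $K$, the map $h\mapsto K\tilde x\cdot\nabla h$ is invertible on $\mathcal V$. Hence, when each $f^i$ is a strictly convex function of $x^i$ alone, the individual optimal controls form a regular equilibrium. By the implicit function theorem, weakly coupled games have an equilibrium depending smoothly on $\mathbf A$ over any given compact set.

## 3. Learning in the closed-loop game

**Assumption 3.1 (Priors).** The parameter $\mathbf A$ lies in $\Theta=\prod_i\Theta^i$, where each $\Theta^i\subset\mathbb R^{d\times d}$ is compact and convex with nonempty interior. The prior of player $i$ has a bounded positive density $\varrho^i$ with respect to the uniform law $\nu$ on $\Theta$.

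This includes truncated Gaussian priors. The priors may differ and may correlate the matrices. We impose no stability condition on $\Theta$.

Let $\mathbb Q$ be the law on the canonical space under which $\sigma^{-1}(X-X_0)$ is a Brownian motion and $\xi^1,\dots,\xi^N$ are independent private random seeds. For a drift process $b^j$, let $\ell^j[b^j]$ be the stochastic exponential of $\int b^{j\top}(2\varsigma^j)^{-1}dX^j$.

**Definition 3.1.** A *strategy* $\alpha^i$ is a process that is progressively measurable with respect to $(X,\xi^i)$ and locally square integrable $\mathbb Q$-a.s. A profile $\alpha$ is *admissible* if $\prod_j\ell^j[A^jX^j-\alpha^j]$ is a martingale for almost every $\mathbf A$.

This martingale defines the law $P_{\mathbf A}$ of (2.1). Put $\mathbb P=\nu(d\mathbf A)P_{\mathbf A}$ and $\mathbb P^i=\varrho^i\mathbb P$, and define
$$
J^i(\alpha)=\liminf_{T\to\infty}\frac1T\mathbb E^i\!\int_0^T\!F^i(X_t,\alpha^i_t)\,dt,\qquad
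\operatorname{Gap}^i(\alpha)=J^i(\alpha)-\inf_\gamma J^i([\alpha^{-i};\gamma]).
$$
The infimum runs over strategies $\gamma$ of player $i$ that keep the profile admissible. The profile is a *Nash equilibrium* if no such deviation lowers the deviator's cost.

**Definition 3.2.** A *rule* is an integrable Borel map $M:\Theta\to\mathcal M$. A profile *learns* $M$ if
$$
\widehat M_T:=\frac1T\int_0^T\Big(\tilde X_t\tilde X_t^\top,\ b_t\tilde X_t^\top,\ (|b^j_t|^2)_j\Big)dt\longrightarrow M(\mathbf A)\quad\text{in }L^1(\mathbb P).
$$
A *Nash rule* $M^*$ selects the outcome of a feedback equilibrium for almost every $\mathbf A$.

**Remark 3.1.** Every $L^1$ limit of $\widehat M_T$ that depends only on $\mathbf A$ is a rule. Indeed, $\mathbb E|X_T|^2$ then stays bounded along some sequence $T\to\infty$, and Itô's formula gives (2.3) along it. Also, a profile learns a bounded Nash rule whenever $\sum_i\mathbb E\int_0^T|\alpha^i_t-\nabla_iv^i(X_t)|^2dt=o(T)$. In that case $X$ differs from the equilibrium Ornstein–Uhlenbeck process by a stable linear filter of the control error.

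**Definition 3.3.** For a rule $M$, let
$$
\underline c^i(\mathbf A)=\operatorname*{ess\,inf}_{B\in\Theta^i}c^i\big(A^i,M(B,\mathbf A^{-i})\big),\qquad
\Gamma^i(M)=\mathbb E^i\big[c^i(A^i,M(\mathbf A))-\underline c^i(\mathbf A)\big].
$$
The rule is *strategy-proof* if $\Gamma^i(M)=0$ for every $i$.

The essential infimum is an infimum over the essential range of $M(\cdot,\mathbf A^{-i})$, which contains $M(B,\mathbf A^{-i})$ for almost every $B$. Hence $\Gamma^i\ge0$. Equality holds exactly when, for almost every $\mathbf A^{-i}$,
$$
c^i(a,M(a,\mathbf A^{-i}))\le c^i(a,M(B,\mathbf A^{-i})) \tag{3.1}
$$
for all $a,B$ in a subset of $\Theta^i$ of full measure. This condition does not involve the priors.

### 3.1 The algorithm

Fix a bounded rule $M$. If it is Lipschitz, put $M^{(k)}=M$. Otherwise put
$$
M^{(k)}(\mathbf A)=\int_\Theta M\big((1-k^{-1/4})\mathbf A+k^{-1/4}\mathbf U\big)\,\nu(d\mathbf U).
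$$
These rules take values in a compact subset $\mathcal M_0$ of $\mathcal M$. We use the following notation.

- $\Pi^j$ is the projection onto $\Theta^j$, and $B^j_0\in\Theta^j$ is arbitrary.
- $e\in\mathbb R^d$ is a unit vector, and $\psi:[0,1]\to\mathbb R^d$ is smooth with $\int_0^1\psi\psi^\top dt=I$.
- $\phi_k(t)=(-1)^{\lfloor2kt\rfloor}$.
- $\Lambda_0=2+2\sup_\Theta|\mathbf A|+\sup_{\mathcal M_0}|K|$, and $\Lambda_1$ is a constant fixed in Section A.6.

Episode $k\ge1$ starts at time $t_k$, with $t_1=0$. It consists of four consecutive windows, of lengths $1,1,k,1$. The third is the *play window* $I_k=[s_k,s_k+k]$, where $s_k=t_k+2$. Let $\mathcal I_k=I_1\cup\dots\cup I_{k-1}$. At time $t_k$, player $j$ privately computes
$$
\hat A^j_k=\Pi^j\Big[\Big(\int_{\mathcal I_k}(dX^j+\alpha^jdt)X^{j\top}\Big)\Big(\int_{\mathcal I_k}X^jX^{j\top}dt\Big)^{-1}\Big],
$$
with $\hat A^j_1=B^j_0$.

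**Algorithm 1 (player $j$, episode $k$).**

1. *Report.* Use $\alpha^j_t=\hat A^j_kX^j_t-k(\hat A^j_k-B^j_{k-1})\psi(t-t_k)$. Everyone then computes
$$
B^j_k=\Pi^j\Big[B^j_{k-1}+\frac1k\int_{t_k}^{t_k+1}dX^j_t\,\psi(t-t_k)^\top\Big].
$$
2. *Reset.* Use $\alpha^j_t=(\Lambda_0+|X^j_{t_k+1}|)X^j_t$.
3. *Play.* Let $(K_k,\beta_k)=M^{(k)}(\mathbf B_k)$, $w^j_k=(2\beta^j_k)^{1/2}e$ and $b^\circ_t=K_k\tilde X_t+w_k\phi_k(t)$. Use
$$
\alpha^j_t=B^j_kX^j_t-b^{\circ j}_t+\Lambda_0X^j_t\,\mathbf 1\{|X_t|>k^{1/6}\}.
$$
4. *Penalty.* With $z_t=(1,X_t,\phi_k(t))$, everyone computes
$$
Z'_k=|X_{s_k}|^2+|X_{s_k+k}|^2+\Big|\int_{I_k}\phi_k\tilde X\,dt\Big|,\qquad
Z_k=Z'_k+\Big|\int_{I_k}(dX-b^\circ dt)z^\top\Big|.
$$
Use $\alpha^j_t=-p_ke$, where $p_k=(\Lambda_1Z_k)^{1/2}\,\mathbf 1\{Z_k>k^{3/4}\}$.

Denote this profile by $\hat\alpha$. On each window the drift has linear growth, with coefficients fixed at the start of the window. So $\hat\alpha$ is admissible, and $P_{\mathbf A}$ exists for every $\mathbf A\in\Theta$.

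### 3.2 Main results

The Bayesian regret relative to a rule $M$ is
$$
R^i(\alpha,T;M)=\mathbb E^i\Big[\int_0^TF^i(X_t,\alpha^i_t)\,dt-T\,c^i(A^i,M(\mathbf A))\Big].
$$
For a Nash rule, the benchmark is the full-information equilibrium cost $\lambda^i(\mathbf A)$. Assumptions 2.1 and 3.1 are in force throughout.

**Theorem 3.1.** *Let $M$ be a rule.*

1. *Every admissible profile $\alpha$ that learns $M$ satisfies $\operatorname{Gap}^i(\alpha)\ge\Gamma^i(M)$ for all $i$.*
2. *If $M$ is bounded, then $\hat\alpha$ learns $M$ and $\operatorname{Gap}^i(\hat\alpha)=\Gamma^i(M)$ for all $i$. If $M$ is Lipschitz, then also $|R^i(\hat\alpha,T;M)|\le C\sqrt T$ for $T\ge1$.*

*In particular, a bounded rule is learned by some Nash equilibrium if and only if it is strategy-proof.*

Part 1 starts from an exact imitation. Fix an admissible profile $\alpha$ and a player $i$. By splitting its seed, the player can draw $U_1,\dots,U_L\in\Theta^i$ with absolutely continuous laws, independently of the seed used by $\alpha^i$. A *claim* is a process $\theta_t=U_{l(t)}$, adapted to the player's information, whose index changes only at finitely many deterministic times. Let $\mathcal H_t$ be generated by $\mathbf A^{-i}$, all the seeds, and $X$ up to time $t$.

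**Proposition 3.1 (Imitation).** *For every claim $\theta$ there is an admissible deviation*
$$
\gamma_t=\alpha^i_t+(\bar A_t-\theta_t)X^i_t
$$
*under which $\bar A_t=\mathbb E[A^i\mid\mathcal H_t]$. The resulting density of $\mathbb P$ on $\mathcal H_t$, relative to $\nu\otimes\mathbb Q$, is*
$$
\ell^i_t[\theta X^i-\alpha^i]\prod_{j\ne i}\ell^j_t[A^jX^j-\alpha^j]. \tag{3.2}
$$

Thus a constant claim $U$ produces exactly the public behavior of an obedient player with matrix $U$. Changing the claim finitely many times gives the next result.

**Proposition 3.2.** *If $\alpha$ learns $M$, then $\inf_\gamma J^i([\alpha^{-i};\gamma])\le\mathbb E^i[\underline c^i(\mathbf A)]$.*

The next two propositions concern Algorithm 1 for a bounded rule.

**Proposition 3.3.** *The profile $\hat\alpha$ learns $M$. If $M$ is Lipschitz, then $|R^i(\hat\alpha,T;M)|\le C\sqrt T$ for $T\ge1$.*

**Proposition 3.4.** *Every admissible deviation satisfies $J^i([\hat\alpha^{-i};\gamma])\ge\mathbb E^i[\underline c^i(\mathbf A)]$.*

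A profile that learns $M$ has $J^i=\mathbb E^i[c^i(A^i,M(\mathbf A))]$. Propositions 3.2–3.4 therefore prove Theorem 3.1. We next apply it to the full-information equilibria.

**Theorem 3.2.** *Fix $N\ge2$, $d\ge1$ and $\sigma$. For Lebesgue-almost all $(\mathcal Q^i,\bar x_i)_{i\le N}$, the following holds for all parameter sets and priors as in Assumption 3.1, every Nash rule $M^*$, and every player $i$.*

1. *$\Gamma^i(M^*)>0$.*
2. *If $d\ge2$, then $\Gamma^i(M)>0$ for every rule $M$ with the same state moments $S$ as $M^*$.*

*Consequently, no Nash equilibrium learns any of these rules.*

An equilibrium might still have small regret while playing something else, or without converging at all. The last theorem excludes this on an open set of games.

**Theorem 3.3.** *Let $N=2$ and $d=1$. There exist $\sigma,\Theta,X_0$, constants $c,\eta>0$ and a nonempty open set of costs with the following property. Each of these games has a smooth Nash rule $M^*$ such that, whenever $|\varrho^i-1|\le\eta$ for $i=1,2$, every admissible profile satisfies*
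$$
\limsup_{T\to\infty}\frac1T\max_iR^i(\alpha,T;M^*)\ge c\qquad\text{or}\qquad\operatorname{Gap}^1(\alpha)\ge\frac1{10}.
$$

## 4. Examples

### 4.1 Scalar states

Let $d=1$, suppose $0\notin\Theta^i$ for each $i$, and let $M^*=(K^*,0)$ be a smooth Nash rule. Define
$$
s^i(\mathbf A)=S^*_{ii}(\mathbf A),\qquad \Delta^i(\mathbf A)=\partial_B\,c^i\big(A^i,M^*(B,\mathbf A^{-i})\big)\big|_{B=A^i}.
$$
Here wasted effort can make reports credible, as in the least-cost signaling of Riley [1979].

**Proposition 4.1.** *Some Nash equilibrium learns a bounded rule of the form $(K^*,\beta)$ if and only if each $s^i$ is nonincreasing in $|A^i|$. In that case the smallest possible waste, almost everywhere, is*
$$
\beta^i(\mathbf A)=\max_{B\in\Theta^i}\int_{A^i}^B\Delta^i(a,\mathbf A^{-i})\,da. \tag{4.1}
$$

*Proof.* By Theorem 3.1 we only need to examine (3.1). Suppress $\mathbf A^{-i}$. By (2.3),
$$
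c^i(a,M)=\tfrac12a^2S_{ii}+a\varsigma^i+c^i(0,M).
$$
Adding (3.1) for $(a,B)$ and $(B,a)$ gives $(a^2-B^2)(s^i(a)-s^i(B))\le0$. This proves necessity.

Conversely, (4.1) satisfies $\partial_{A^i}\beta^i=-\Delta^i$. Hence
$$
\partial_B\big[c^i(a,M^*(B))+\beta^i(B)\big]=\tfrac12(a^2-B^2)\,\partial_Bs^i(B).
$$
Under the monotonicity condition this has the sign of $B-a$, so (3.1) holds.

For minimality, take any bounded $\beta$ satisfying (3.1). Then $\lambda^i+\beta^i$ agrees almost everywhere with the Lipschitz lower envelope of the functions $c^i(\cdot,M^*(B))+\beta^i(B)$. The derivative of this envelope is $\partial_{A^i}\lambda^i-\Delta^i$ almost everywhere. So $\beta^i(a)=\beta^i(B)+\int_a^B\Delta^i\ge\int_a^B\Delta^i$ for almost all $a,B$. ∎

For the decoupled cost $f^i=\frac q2(x^i-\bar x)^2$ we have
$$
s^i=\Big(\frac{q\bar x}{q+(A^i)^2}\Big)^2+\frac{\varsigma^i}{\sqrt{q+(A^i)^2}},
$$
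whose derivative in $|A^i|$ is negative. The condition therefore holds for all sufficiently weak couplings. Algorithm 1 is then an exact Nash equilibrium that learns the full-information drift $K^*$. Its regret relative to $M^*$ is $T\,\mathbb E^i\beta^i+O(\sqrt T)$. By Theorem 3.2, $\mathbb E^i\beta^i>0$ for almost all such games.

### 4.2 Constant rules

Constant rules are strategy-proof, so Nash equilibria always exist. Suppose some outcome $M_0$ is strictly better for every player than $M^*(\mathbf A_0)$, where $M^*$ is a continuous Nash rule. If $\Theta$ is a small enough neighborhood of $\mathbf A_0$, then Algorithm 1 with $M\equiv M_0$ is an equilibrium with negative linear regret relative to $M^*$. The players achieve this by colluding. Theorem 3.3 must therefore exclude collusive profiles too, and it does not follow from Theorem 3.2.

## 5. Conclusion and future outlook

With heterogeneous drifts and public states, the bounded rules that can be learned in equilibrium are exactly the strategy-proof ones. Obedient players can learn any Lipschitz Nash rule with regret $O(\sqrt T)$. For almost all costs, however, every algorithm that learns it gives every player a reason to deviate.

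Three questions remain. We do not characterize equilibria whose long-run outcome stays random given $\mathbf A$. We do not claim that the rate $\sqrt T$ is optimal. Finally, our penalties use positive definiteness of the whole matrix $\mathcal Q^i$, whereas Cohen, He and Wang require it only of the $i$th diagonal block. Part 1 of Theorem 3.1 does not use this assumption, but without it the converse must also account for individual rationality.

## A. Appendix

### A.1 Proof of Lemma 2.1

Mixing the laws of $(x,b)$ proves convexity. Along a convergent sequence of outcomes, the second-moment matrices of $(1,x,b)$ are bounded. Any limit point is realized by a Gaussian pair $(x,b)$ satisfying (2.3). This proves closedness.

If $y\cdot x$ were constant for some $y\ne0$, then (2.3) would give $y^\top\varsigma y=0$. So $\Sigma=\operatorname{Cov}(x)$ and $S$ are positive definite. The residual $b-K\tilde x$ is orthogonal to $\tilde x$, and (2.3) becomes
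$$
K_0+K_1E[x]=0,\qquad K_1\Sigma+\Sigma K_1^\top=-2\varsigma.
$$
By Lyapunov's theorem $K$ is stable, and $\mu_K$ has the same first two moments as $x$. Orthogonality gives (2.4) and shows that $(K,\beta)$ determines $M$.

Any $(K,\beta)$ is realized by taking $x\sim\mu_K$ and adding independent centered noise to $K\tilde x$. Finally, $(K,\beta)$ is a rational function of $M$ without poles on the closed convex set $\mathcal M$, so it is Lipschitz on bounded sets. ∎

### A.2 Proof of Proposition 3.1

For a control $\gamma$ of player $i$, put
$$
Y_t=\int_0^t(dX^i+\gamma\,ds)X^{i\top},\qquad G_t=\int_0^tX^iX^{i\top}ds.
$$
As a function of $a$, the likelihood $\ell^i_t[aX^i-\gamma]$ is proportional to
$$
\exp\big\langle a,(2\varsigma^i)^{-1}(Y_t-\tfrac12aG_t)\big\rangle.
$$
Let $\mathsf m(Y_t,G_t)$ be the mean of the probability density on $\Theta^i$ proportional to this function. The map $\mathsf m$ is bounded. It is also globally Lipschitz, since its derivatives are covariances of bounded variables.

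Substitute $\gamma=\alpha^i+(\mathsf m(Y,G)-\theta)X^i$ in the definition of $Y$. This gives a pathwise Lipschitz integral equation for $Y$, which has a unique adapted solution. It defines the strategy $\gamma$. The prior $\nu$ is a product and the other likelihood factors do not involve $A^i$, so $\bar A_t:=\mathsf m(Y_t,G_t)$ is the posterior mean.

Let $\bar\ell_t$ be the average of $\ell^i_t[aX^i-\gamma]$ over $a\in\Theta^i$. By the stochastic Fubini theorem,
$$
d\bar\ell_t=\bar\ell_t\,(\bar A_tX^i_t-\gamma_t)^\top(2\varsigma^i)^{-1}dX^i_t.
$$
Since $\bar AX^i-\gamma=\theta X^i-\alpha^i$, this proves (3.2).

It remains to check admissibility. Between changes of claim, (3.2) is a multiple of the density process of $\alpha$ at a parameter $(U_l,\mathbf A^{-i})$. The latter is a martingale for almost every parameter, so (3.2) has mean one. But (3.2) is the average over $A^i$ of the densities of $[\alpha^{-i};\gamma]$, each of which has mean at most one. Almost all of them therefore have mean one. ∎

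### A.3 Proof of Proposition 3.2

Take $U_1,\dots,U_L$ independent and uniform on $\Theta^i$, and put $c_l=c^i(A^i,M(U_l,\mathbf A^{-i}))$. These variables are integrable, and their joint law does not depend on the deviation. For a claim $\theta$, define
$$
\rho_{t,l}=\ell^i_t[\theta X^i-\alpha^i]\big/\ell^i_t[U_lX^i-\alpha^i].
$$
This ratio is finite and known to player $i$ at time $t$. It stays constant while $\theta_t=U_l$. Call the claim *tame* if the final value of $\rho_{t,l(\infty)}$ is bounded by a deterministic constant.

**Step 1: Under a tame claim, the average cost converges in $L^1(\mathbb P)$ to $c_{l(\infty)}$.**

Let $\bar M_T$ be $\widehat M_T$ with $b^i$ replaced by $\bar b^i=\theta X^i-\alpha^i$. It is $\mathcal H_T$-measurable. Under the constant claim $U_l$, formula (3.2) and the learning hypothesis give $\bar M_T\to M(U_l,\mathbf A^{-i})$ in $L^1$.

Now take a tame claim. On $\{l(\infty)=l\}$, its law on $\mathcal H_T$ is at most a constant times the law under the constant claim $U_l$, uniformly in large $T$. The two versions of $\bar b^i$ differ by at most $C|X^i|$, and only on a bounded time interval. Hence
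$$
\bar M_T\to M(\theta_\infty,\mathbf A^{-i})\quad\text{in }L^1. \tag{A.1}
$$

In particular, $G_T/T$ has a positive definite limit. The martingale $Y_T-A^iG_T=\int_0^T\sigma^idW^iX^{i\top}$ has second moment $O(T)$. Thus $Y_TG_T^{-1}\to A^i$ in probability, and Lévy's theorem gives $\bar A_t\to A^i$ almost surely.

By (A.1), the averages $T^{-1}\int_0^T|X|^2dt$ are uniformly integrable. Since $\bar A$ is bounded, it follows that
$$
\frac1T\,\mathbb E\int_0^T|\bar A_t-A^i|^2|X^i_t|^2dt\to0.
$$
We may therefore replace the control $\gamma=\bar AX^i-\bar b^i$ by $A^iX^i-\bar b^i$ in the average cost. Then (A.1) proves the assertion.

**Step 2: Changing the claim.**

Take a tame claim, a time $\tau$ after its last change, and an index $l$ chosen from the player's information at time $\tau$. Switch to $U_l$ on $\{\rho_{\tau,l}\le r\}$, and keep the old claim otherwise. The new claim is tame, and the law up to time $\tau$ is unchanged. Given $\varepsilon>0$, the switch occurs with probability at least $1-\varepsilon$ when $r$ is large.

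**Step 3: Searching.**

Start with the claim $U_1$. By Step 1, there is a time $\tau_1$ such that the observed average cost $\hat c_1$ on $[0,\tau_1]$ is within $\varepsilon$ of $c_1$ with probability at least $1-\varepsilon$. Switch to $U_2$ as in Step 2. Choose $\tau_2>\tau_1$ so that the average cost $\hat c_2$ on $[0,\tau_2]$ is within $\varepsilon$ of its new limit with probability at least $1-\varepsilon$. Continue in this way. At time $\tau_L$, switch to an index minimizing $\hat c_l$.

Outside an event of probability at most $2L\varepsilon$, the final limiting cost is at most $\min_lc_l+2\varepsilon$. It is always at most $\sum_lc_l$. Since $\varrho^i$ is bounded, letting $\varepsilon\to0$ gives
$$
\inf_\gamma J^i([\alpha^{-i};\gamma])\le\mathbb E^i\min_{l\le L}c_l.
$$
As $L\to\infty$, the minimum decreases almost surely to $\underline c^i(\mathbf A)$. ∎

### A.4 Auxiliary results for the algorithm

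The rule $M^{(k)}$ has Lipschitz constant at most $Ck^{1/4}$, because it averages a bounded function over translates of the convex body $k^{-1/4}\Theta$. For almost every $\mathbf A$,
$$
M^{(k)}(\mathbf A)\to M(\mathbf A),\qquad
\liminf_k\min_{B\in\Theta^i}c^i\big(A^i,M^{(k)}(B,\mathbf A^{-i})\big)\ge\underline c^i(\mathbf A). \tag{A.2}
$$
The first assertion is Lebesgue's differentiation theorem. For the second, linearity of $c^i$ in $M$ bounds the minimum below by
$$
\int\underline c^i\big(A^i,(1-k^{-1/4})\mathbf A^{-i}+k^{-1/4}\mathbf U^{-i}\big)\,\nu(d\mathbf U),
$$
and the same theorem applies in $\mathbf A^{-i}$. All of these facts are immediate when $M^{(k)}=M$ is Lipschitz.

Through Section A.6, $\mathbf A$ is fixed, and $E$ and $\|\cdot\|_p$ refer to $P_{\mathbf A}$. The first lemma bounds an obedient player's estimation error, whatever the others do.

**Lemma A.1.** *Suppose player $j$ follows Algorithm 1. For $k\ge2$, let $\tau_k=k(k-1)/2$ and*
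$$
H_k=\frac1{\tau_k}\int_{\mathcal I_k}(1+|X|^2)\,dt,\qquad \mathcal W_k=\int_{\mathcal I_k}\sigma^jdW^jX^{j\top}.
$$
*There are variables $\zeta_k,\zeta'_k$, with all moments bounded uniformly in $k$, such that*
$$
|\hat A^j_k-A^j|\le Ck^{-2}(\zeta_k+H_k)|\mathcal W_k|, \tag{A.3}
$$
$$
|B^j_k-A^j|\le|\hat A^j_k-A^j|\Big(1+\frac Ck\int_{t_k}^{t_k+1}|X|\,dt\Big)+\frac{\zeta'_k}k. \tag{A.4}
$$

*Proof.* Let $G=\int_{\mathcal I_k}X^jX^{j\top}dt$. For each of the $\tau_k$ unit intervals $[l,l+1]$ forming $\mathcal I_k$, and each integer $r\ge1$, put
$$
g_{l,r}=\int_l^{l+1}\sqrt2\sin(\pi r(t-l))\,\sigma^jdW^j_t.
$$
These vectors are independent with law $\mathcal N(0,2\varsigma^j)$. Substitute $\sigma^jdW^j=dX^j-b^jdt$ and integrate the first term by parts. Since $|b^j|\le C(1+|X|)$ on play windows, Bessel's inequality gives, for every unit vector $y$ and integer $m\ge1$,
$$
\sum_l\sum_{r\le m}(y\cdot g_{l,r})^2\le2\pi^2m^2\,y^\top Gy+C_0\tau_kH_k.
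$$

Let $c_0=\lambda_{\min}(\varsigma^j)$. Let $\zeta_k$ be the least positive integer such that the left side is at least $c_0m\tau_k$ for all unit $y$ and all $m\ge\zeta_k$. Chernoff's bound for the entries of a Gaussian sample covariance gives $P_{\mathbf A}(\zeta_k>m)\le Ce^{-cm}$.

Taking $m=\max(\zeta_k,\lceil2C_0H_k/c_0\rceil)$ yields $G\succeq c_0\tau_k(4\pi^2m)^{-1}I$. The least-squares error before projection is $\mathcal W_kG^{-1}$, which proves (A.3). Inequality (A.4) follows from
$$
B^j_k=\Pi^j\Big[\hat A^j_k+\frac1k\int_{t_k}^{t_k+1}\big((A^j-\hat A^j_k)X^jdt+\sigma^jdW^j\big)\psi(t-t_k)^\top\Big].\qquad∎
$$

The second lemma compares the cost of a play window with its target. On $I_k$, write $u=b-b^\circ$.

**Lemma A.2.** *Under any admissible profile, for every player $i$,*
$$
\int_{I_k}F^idt=k\,c^i\big(A^i,M^{(k)}(\mathbf B_k)\big)+\int_{I_k}\Xi_kz\cdot(dX-b^\circ dt)+\int_{I_k}\Xi'_kz\cdot dW+\frac12\int_{I_k}|u^i|^2dt+\mathcal E_k.
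$$
*Here $\Xi_k,\Xi'_k$ are matrices determined by $\mathbf A$ and $\mathbf B_k$ and bounded by $C$, and $|\mathcal E_k|\le C(1+Z'_k)$. The constant depends only on the game and $\mathcal M_0$.*

*Proof.* Put $g(x)=A^ix^i-K^i_k\tilde x$. By (2.4), the Poisson equation
$$
\mathcal L_{K_k}h+f^i+\tfrac12|g|^2+\beta^i_k=c^i\big(A^i,M^{(k)}(\mathbf B_k)\big)
$$
has a quadratic solution $h$. Its coefficients are bounded because $\mathcal M_0$ is compact. Since $\alpha^i=g-w^i_k\phi_k-u^i$,
$$
\tfrac12|\alpha^i|^2=\tfrac12|g|^2+\beta^i_k-\phi_kw^i_k\cdot g-(g-w^i_k\phi_k)\cdot u^i+\tfrac12|u^i|^2.
$$
Itô's formula gives
$$
dh(X)=\mathcal L_{K_k}h\,dt+\phi_k\,w_k\cdot\nabla h\,dt+\nabla h\cdot(dX-b^\circ dt).
$$
Combine these identities and substitute $u^idt=(dX^i-b^{\circ i}dt)-\sigma^idW^i$. The functions $\nabla h$ and $g-w^i_k\phi_k$ are linear in $z$, and the remaining terms are
$$
\mathcal E_k=h(X_{s_k})-h(X_{s_k+k})+\int_{I_k}\phi_k\,(w_k\cdot\nabla h-w^i_k\cdot g)\,dt.\qquad∎
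$$

### A.5 Proof of Proposition 3.3

All players follow Algorithm 1. The estimates below hold for every finite $p$, with constants depending on $p$ but not on $k$ or $\mathbf A$.

**Step 1: Crude bounds.**

A reset window started from $X^j=x$ ends at a Gaussian vector with bounded covariance and mean of norm at most $|x|\exp(-|x|)\le1$. So $\|X_{s_k}\|_p\le C$.

On $I_k$, the choice of $\Lambda_0$ gives $X\cdot b\le-|X|^2+Ck^{1/3}$. Itô's formula for even powers of $|X|$ then gives $\|X_t\|_p\le Ck^{1/6}$ on $I_k$. Hence $\|Z_k\|_p\le Ck^{4/3}$. By Gronwall's inequality, $\|X_t\|_p\le Ck$ on the penalty and report windows of episode $k$.

We also have $\|H_k\|_p\le Ck^{1/3}$ and, by the Burkholder–Davis–Gundy inequality, $\|\mathcal W_k\|_p\le Ck^{7/6}$. Lemma A.1 yields $\|\mathbf B_k-\mathbf A\|_p\le Ck^{-1/2}$.

**Step 2: Improved bounds.**

Let $P_k$ solve $P_kK_{k,1}+K_{k,1}^\top P_k=-I$, where $K_{k,1}$ is the square block of $K_k$. The matrices $P_k$ and their inverses are uniformly bounded. There is $\varepsilon_0>0$ such that, on $\{|\mathbf B_k-\mathbf A|\le\varepsilon_0\}$,
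$$
2X^\top P_kb\le-\tfrac12|X|^2+C\quad\text{on }I_k.
$$
Here the extra drift $-\Lambda_0X\mathbf 1\{|X|>k^{1/6}\}$ contributes a nonpositive term.

This event is determined before $I_k$ begins, so the moments of $X_t$ on it are bounded. By Step 1, its complement has probability $O(k^{-r})$ for every $r$. Thus $\|X_t\|_p\le C$ on all play windows. Applying Lemma A.1 again gives
$$
\|\hat{\mathbf A}_k-\mathbf A\|_p+\|\mathbf B_k-\mathbf A\|_p\le C/k. \tag{A.5}
$$

Next, $u^j=(A^j-B^j_k)X^j-\Lambda_0X^j\mathbf 1\{|X|>k^{1/6}\}$, and the indicator is at most $|X|^6/k$. Also, $\phi_k$ has a primitive bounded by $1/k$ that vanishes at both ends of $I_k$. Integrating by parts in $Z'_k$, we obtain
$$
\sup_{t\in I_k}\|u_t\|_p\le C/k,\qquad\|Z'_k\|_p\le C,\qquad\|Z_k\|_p\le C\sqrt k. \tag{A.6}
$$
Since $p_k\le CZ_k^{3/2}k^{-3/4}$, the penalties are bounded in $L^p$. By (A.5), so are the signals $k(\hat A^j_k-B^j_{k-1})$. Consequently $\|X_t\|_p+\|b_t\|_p\le C$ at all times.

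**Step 3: Regret.**

Suppose $M$ is Lipschitz. Lemma A.2, (A.5) and (A.6) show that the expected cost of episode $k$ differs from $(k+3)c^i(A^i,M(\mathbf A))$ by $O(1)$. There are $O(\sqrt T)$ episodes before time $T$, and the unfinished one has length $O(\sqrt T)$. This proves the regret bound.

**Step 4: Learning.**

Let $\mathbf A$ satisfy (A.2), and write $M(\mathbf A)=(K,\beta)$ and $w^j=(2\beta^j)^{1/2}e$. By (A.5) and the Lipschitz bound on $M^{(k)}$, we have $M^{(k)}(\mathbf B_k)\to M(\mathbf A)$ in every $L^p$. Hence
$$
\sup_{t\in I_k}\|b_t-K\tilde X_t-w\phi_k(t)\|_p\to0.
$$
The other windows occupy a vanishing fraction of time. Using (A.6), we get in $L^1$
$$
\frac1T\int_0^T(b-K\tilde X)\tilde X^\top dt\to0,\qquad\frac1{2T}\int_0^T|b^j-K^j\tilde X|^2dt\to\beta^j.
$$

For a quadratic polynomial $g$, let $h$ be a quadratic solution of $\mathcal L_Kh+g=\int g\,d\mu_K$. Then
$$
\int_0^Tg(X)\,dt-T\!\int g\,d\mu_K=h(X_0)-h(X_T)+\int_0^T\nabla h\cdot\big((b-K\tilde X)dt+\sigma dW\big),
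$$
which is $o(T)$ in $L^1$. Together these limits give $\widehat M_T\to M(\mathbf A)$ in $L^1(P_{\mathbf A})$. Dominated convergence in $\mathbf A$ finishes the proof. ∎

### A.6 Proof of Proposition 3.4

By Fatou's lemma, it suffices to prove
$$
\liminf_{T\to\infty}\frac1TE\int_0^TF^idt\ge\underline c^i(\mathbf A)
$$
for each $\mathbf A$ such that (A.2) holds and $P_{\mathbf A}$ exists. We may assume that the lower limit is finite, and let $T$ run along a sequence attaining it. Since $\mathcal Q^i$ is positive definite,
$$
E\int_0^T|X|^2dt\le CT. \tag{A.7}
$$
Let $k_T\sim\sqrt{2T}$ be the number of completed episodes.

**Step 1: The penalty offsets any gain within a play window.**

Let $[s,s+1]$ be the penalty window of episode $k\le k_T$, and take $j\ne i$. Integrate $dX^j=(A^jX^j+p_ke)dt+\sigma^jdW^j$ against $\sin\pi(t-s)$, and integrate the left side by parts. Squaring gives
$$
Ep_k^2\le C\Big(1+E\int_s^{s+1}|X^j|^2dt\Big)\le C_1\Big(1+E\int_s^{s+1}F^idt\Big).
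$$
In particular $EZ_k<\infty$. By Lemma A.2,
$$
E\int_{I_k}F^idt\ge k\,Ec^i\big(A^i,M^{(k)}(\mathbf B_k)\big)-C_2(1+EZ_k).
$$
The constants $C_1,C_2$ depend only on the game and $\mathcal M_0$. Fix $\Lambda_1=C_1C_2$. Since $Z_k\le k^{3/4}+p_k^2/\Lambda_1$ and $F^i\ge0$,
$$
E\int_{t_k}^{t_{k+1}}F^idt\ge k\,Ec^i\big(A^i,M^{(k)}(\mathbf B_k)\big)-Ck^{3/4}. \tag{A.8}
$$

**Step 2: The other reports remain accurate.**

We claim that, for $j\ne i$,
$$
\sum_{k\le k_T}k\,E\big[1\wedge k^{1/4}|B^j_k-A^j|\big]=o(T). \tag{A.9}
$$
By (A.4) and boundedness of $\Theta^j$,
$$
|B^j_k-A^j|\le|\hat A^j_k-A^j|+\frac Ck\Big(\int_{t_k}^{t_k+1}|X|\,dt+\zeta'_k\Big).
$$
By Cauchy–Schwarz and (A.7), the second term contributes at most $Ck_T^{1/4}(\sqrt{k_TT}+k_T)=O(T^{7/8})$ to (A.9).

For the first term, fix $\varepsilon>0$. The indices $k<\varepsilon k_T$ contribute at most $C\varepsilon^2T$. For $\varepsilon k_T\le k\le k_T$, (A.7) bounds $EH_k$ and $E|\mathcal W_k|^2/k^2$ uniformly. So $k|\hat A^j_k-A^j|$ is uniformly tight by (A.3), and these indices contribute $o(T)$. This proves (A.9).

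**Step 3: Conclusion.**

The rule $M^{(k)}$ is bounded and $Ck^{1/4}$-Lipschitz. Therefore
$$
c^i\big(A^i,M^{(k)}(\mathbf B_k)\big)\ge\min_Bc^i\big(A^i,M^{(k)}(B,\mathbf A^{-i})\big)-C\sum_{j\ne i}\big(1\wedge k^{1/4}|B^j_k-A^j|\big).
$$
Sum (A.8) over $k\le k_T$, and use (A.2), (A.9) and $\sum_{k\le k_T}k\sim T$. ∎

### A.7 Proof of Theorem 3.2

In this proof the costs range over all of $\mathcal V^N$. Those of the form (2.2) make up an open subset, on which $(\mathcal Q^i,\bar x_i)_i$ are smooth coordinates.

**Step 1: Two rational functions.**

Let $\mathbf v$ be a regular equilibrium at $\mathbf A$. Keeping $\mathbf f=\Psi(\mathbf A,\mathbf v)$ fixed, continue it to an analytic branch of equilibria, with outcomes $M^\circ(\cdot)$ and values $\lambda^i(\cdot)$. Define
$$
\Delta^i[H]=\frac d{ds}c^i\big(A^i,M^\circ(A^i+sH,\mathbf A^{-i})\big)\Big|_{s=0}.
$$
For $d\ge2$, let $H_1,H_2$ be the first two diagonal matrix units, and put
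$$
\Omega^i=\partial_{H_1}\Delta^i[H_2]-\partial_{H_2}\Delta^i[H_1].
$$
Here $\partial_H$ differentiates in $A^i$ along the branch.

Implicit differentiation and the Lyapunov equation show that $\Delta^i$ and $\Omega^i$ are given by fixed rational functions of $(\mathbf A,\mathbf v)$. With $g(\mathbf A)=\nabla_ac^i(a,M^\circ(\mathbf A))|_{a=A^i}$, the chain rule gives
$$
\Delta^i[H]=\partial_H\lambda^i-\langle H,g\rangle,\qquad\Omega^i=\partial_{H_2}\langle H_1,g\rangle-\partial_{H_1}\langle H_2,g\rangle. \tag{A.10}
$$

**Step 2: Neither function vanishes identically.**

By relabeling, take $i=1$. Represent $f^1$ so that $f^1(0)=0$, and let $x_K$ be the rest point of $K$. The cost $c^1(a,(K,0))$ is the sum of a mean part $f^1(x_K)+\frac12|ax^1_K|^2$ and a covariance part.

Multiplying the linear coefficients of $\mathbf v$ by $s$ multiplies those of $\mathbf f$, and the rest point, by $s$. The contributions of the mean part to $\Delta^1$ and $\Omega^1$ are then multiplied by $s^2$, while those of the covariance part are unchanged. It therefore suffices to treat the mean part. This amounts to setting $\sigma=0$, and (2.6) remains valid in that case.

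Write $x^1=(x_1,\dots,x_d)$, and let $y$ be the first coordinate of $x^2$. Take $A^1=\operatorname{diag}(a_1,\dots,a_d)$, $A^j=0$ for $j\ge2$, and
$$
f^1=\sum_l(\tfrac12x_l^2-x_l)+\varepsilon\varphi,\qquad f^2=\tfrac12|x^2|^2-x_1y,\qquad f^j=\tfrac12|x^j|^2\quad(j\ge3).
$$
Here $\varphi=y$ if $d=1$, and $\varphi=x_2y$ if $d\ge2$. Put
$$
\omega(a)=\sqrt{1+a^2},\qquad m(a)=1/(1+a^2).
$$
At $\varepsilon=0$, substitution in (2.5) gives an equilibrium in which $x_l$ has drift $-\omega(a_l)(x_l-m(a_l))$, the coordinate $y$ has drift
$$
-y+m(a_1)+\frac{x_1-m(a_1)}{1+\omega(a_1)}, \tag{A.11}
$$
and all other coordinates revert to zero at rate one. For $j\ne2$, $v^j$ depends only on $x^j$. So (2.7) is block triangular and invertible, and the equilibrium continues analytically to a drift $K_\varepsilon$.

By (2.6), the derivative of $c^1$ in the rows of player 1 vanishes at $K_\varepsilon$. Only the variation of the other rows contributes to $\Delta^1$. Since $v^1$ depends only on $x^1$ when $\varepsilon=0$, the computation behind (2.6) gives, for every stable $K$,
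$$
c^1(A^1,(K,0))=\text{const}+\tfrac12\big|(K^1-K^1_{\varepsilon=0})\tilde x_K\big|^2+\varepsilon\varphi(x_K).
$$
At $K_\varepsilon$, the derivative of the middle term in the other rows is $O(\varepsilon^2)$.

At $\varepsilon=0$ the other rows depend on the $a_l$ only through (A.11). Varying $a_1$ there, with $x_1$ held at its rest value, moves the rest value of $y$ at the rate
$$
\delta(a_1)=m'(a_1)\,\omega(a_1)/(1+\omega(a_1)).
$$
Thus $\Delta^1=\varepsilon\delta(a_1)+O(\varepsilon^2)$ when $d=1$. When $d\ge2$,
$$
\Delta^1[H_1]=\varepsilon\,\delta(a_1)m(a_2)+O(\varepsilon^2),\qquad\Delta^1[H_2]=O(\varepsilon^2).
$$
These expansions are analytic, so $\Omega^1=-\varepsilon\,\delta(a_1)m'(a_2)+O(\varepsilon^2)$. The leading terms are nonzero when every $a_l=1$.

**Step 3: The exceptional costs.**

By Step 2, $\det\partial_{\mathbf v}\Psi$, each $\Delta^i$ and, for $d\ge2$, each $\Omega^i$ vanish only on null sets of pairs $(\mathbf A,\mathbf v)$. The map $(\mathbf A,\mathbf v)\mapsto(\mathbf A,\Psi(\mathbf A,\mathbf v))$ is smooth between spaces of equal dimension, so it sends null sets to null sets.

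By Fubini's theorem, almost every $\mathbf f$ has the following property. For almost every $\mathbf A$, every feedback equilibrium is regular and has $\Delta^i\ne0$, and also $\Omega^i\ne0$ if $d\ge2$, for all $i$. Fix such an $\mathbf f$.

**Step 4: Conclusion.**

Let $M$ have the same state moments as $M^*$, and suppose $\Gamma^i(M)=0$. Countably many analytic branches cover the regular equilibria. We can therefore fix $\mathbf A^{-i}$, one branch $M^\circ$, and a set $\mathcal O\subset\Theta^i$ of positive measure such that:

- $M^*=M^\circ$ on $\mathcal O$, and the nonvanishing in Step 3 holds there;
- $M$ is bounded on $\mathcal O$, and (3.1) holds for all $a,B\in\mathcal O$.

Suppress $\mathbf A^{-i}$. The function $V(a)=\inf_{B\in\mathcal O}c^i(a,M(B))$ is finite and semiconcave. At each $a\in\mathcal O$ it is touched from above by $c^i(\cdot,M(a))$. Hence these two functions have the same gradient at almost every $a\in\mathcal O$.

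If $M=M^*$, then $V=\lambda^i$ on $\mathcal O$. So $\nabla\lambda^i=\nabla V=g$ almost everywhere on $\mathcal O$, and (A.10) gives $\Delta^i=0$. This contradiction proves part 1.

For part 2, condition (2.3) gives, for symmetric $H$,
$$
\langle H,\nabla_ac^i(a,M)\rangle=\langle H,aS_{ii}+\varsigma^i\rangle.
$$
This depends on $M$ only through $S$. Hence $\langle H_l,\nabla V\rangle=\langle H_l,g\rangle$ almost everywhere on $\mathcal O$, for $l=1,2$.

By Alexandrov's theorem, the gradient of a finite semiconcave function is differentiable almost everywhere relative to its domain, with symmetric derivative [Rockafellar and Wets, 1998, Theorem 13.51]. At such a point that is also a density point of $\mathcal O$, (A.10) gives $\Omega^i=0$. This is again a contradiction. ∎

### A.8 Proof of Theorem 3.3

Write the state as $(x,y)$. Take $X_0=0$, $\sigma^1=\sigma^2=\eta$, $\Theta^1=[-2,-1]$ and $\Theta^2=[-\eta,\eta]$. Additive constants affect neither regrets nor gaps, so normalize $f^i(0)=0$. Consider all positive definite costs whose coefficients differ by less than $\eta$ from those of
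$$
f^1_0=\tfrac12x^2-x+4y,\qquad f^2_0=\tfrac12\kappa^2(y-x)^2-4\kappa^3x.
$$
This set is open and nonempty. We choose $\kappa>0$ small, and then $\eta>0$ small depending on $\kappa$. Constants are absolute unless marked with $\kappa$. Write $\omega=\omega(A^1)$ and $m=m(A^1)$, as in Section A.7.

**Step 1: The Nash rule.**

For $\eta=0$, put $\chi=\kappa/(\kappa+\omega)$ and $\hat m=(1-4\chi)m$. Substitution in (2.5) gives an equilibrium with $\partial_yv^1=4/\kappa$ and drifts
$$
b^1=-\omega(x-\hat m),\qquad b^2=-\kappa\big(y-\hat m-\chi(x-\hat m)\big).
$$
Its rest point is $(\hat m,\hat m)$, so
$$
\lambda^1+\kappa^{-3}\lambda^2=\tfrac12\omega^2\hat m^2-\hat m=-\tfrac12m+O(\kappa^2). \tag{A.12}
$$

This equilibrium is regular. Indeed, let $\dot{\mathbf v}$ lie in the kernel of (2.7). Since $\partial_yv^1$ is constant, the first equation forces the quadratic part of $\dot v^1$ to vanish. The second then does the same for $\dot v^2$. The first equation now gives $\dot v^1=0$, and the second gives $\dot v^2=0$.

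By compactness of $\Theta^1$ and the implicit function theorem, each of our games has a smooth Nash rule for small $\eta$. It satisfies (A.12) up to $O_\kappa(\eta)$.

**Step 2: Small regret determines the play.**

Let $\langle\cdot\rangle=T^{-1}\mathbb E\int_0^T(\cdot)\,dt$, and suppose that both regrets at time $T$ are at most $\kappa^4T$. Put
$$
\mathcal D=(x-m)^2+(y-m)^2+(b^1)^2.
$$
Then $\langle\mathcal D\rangle<\infty$ by positive definiteness. With $F^1_0=f^1_0+\frac12(A^1x-b^1)^2$ and $\kappa\le1$, we have
$$
\begin{aligned}
F^1_0+\kappa^{-3}f^2_0&=-\frac m2+\frac{\omega^2}2(x-m)^2+\frac{(b^1)^2}2+4(y-x)+\frac{(y-x)^2}{2\kappa}-A^1xb^1\\
&\ge-\frac m2+\frac{\mathcal D}8-16\kappa-A^1xb^1.
\end{aligned}
$$
Since $A^1<0$ and $X_0=0$, Itô's formula gives
$$
\langle-A^1xb^1\rangle=\frac1{2T}\mathbb E\big[|A^1|(x_T^2-\eta^2T)\big]\ge-\eta^2.
$$
The perturbations of the costs and priors satisfy
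$$
\varrho^1F^1+\kappa^{-3}\varrho^2F^2\ge F^1_0+\kappa^{-3}f^2_0-C_\kappa\eta(1+\mathcal D).
$$
Combining these inequalities with (A.12) and the two regret bounds yields $\langle\mathcal D\rangle\le C\kappa+C_\kappa\eta(1+\langle\mathcal D\rangle)$. Hence $\langle\mathcal D\rangle\le C\kappa$ for small $\eta$.

At $(x,y,b^1)=(m,m,0)$ we have $F^1_0=\frac72m$. So the average cost of player 1 up to time $T$ is at least
$$
\tfrac72\,\mathbb Em-C\sqrt\kappa=\tfrac72\arctan\tfrac13-C\sqrt\kappa>1.12-C\sqrt\kappa. \tag{A.13}
$$

**Step 3: A profitable deviation.**

Apply Proposition 3.1 with a constant claim $U$, uniform on $[-2,-\frac32]$. This deviation does not depend on $T$. By (3.2), the joint law of $(U,A^2,X)$ and the original seeds is the original law of $(A^1,A^2,X)$ and the seeds, conditioned on $A^1\le-\frac32$. That event has probability $\frac12$. With $\bar b^1=Ux-\alpha^1$, it follows that
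$$
\big\langle(x-m(U))^2+(y-m(U))^2+(\bar b^1)^2\big\rangle\le C\kappa.
$$

The deviating control is $\bar A_tx-\bar b^1$, where $|\bar A_t|\le2$. Since $m(U)\le\frac4{13}<\frac25$, the average cost under the deviation is at most
$$
\mathbb E\big[\tfrac52m(U)^2+3m(U)\big]+C\sqrt\kappa\le4\,\mathbb Em(U)+C\sqrt\kappa=8\arctan\tfrac18+C\sqrt\kappa<1+C\sqrt\kappa.
$$

Compare this with (A.13). For small $\kappa$, player 1 gains at least $\frac1{10}$ per unit time at every horizon $T$ where both regrets are at most $\kappa^4T$. If the first alternative of the theorem fails with $c=\kappa^4$, this covers all large $T$. Hence $\operatorname{Gap}^1(\alpha)\ge\frac1{10}$. ∎
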